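\documentclass[12pt,journal,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newcommand{\bw}{\bm w}\newcommand{\bz}{\bm z}\newcommand{\bs}{\bm s}
\newcommand{\bu}{\bm u}\newcommand{\bv}{\bm v}\newcommand{\ba}{\bm a}
\newcommand{\bb}{\bm b}\newcommand{\be}{\bm e}\newcommand{\bZ}{\bm Z}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}\newcommand{\cZ}{\mathcal Z}
\newcommand{\RR}{\mathbb R}\newcommand{\EE}{\mathbb E}
\newcommand{\Cr}{C_{\rm ref}}

\begin{document}
\title{An Iterated-Logarithm Law for the Intersection Test\\ in Safe Sample Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Safe sample screening removes training samples that provably are not support
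vectors of a support vector machine (SVM). The Intersection Test of Ogawa et
al.\ intersects a ball built from a reference solution with a second ball
indexed by a binary vector, or \emph{cut}, which is chosen heuristically. We
determine, up to constant factors, what the best choice of $k$ cuts achieves
for linear SVMs on random data in fixed dimension $d$. Let the regularization
parameter $C$ be fixed, and let the first ball leave $\Theta(N)$ samples. The
published cut still leaves $\Theta(N)$, and so do the sequential duality-gap
balls proposed later. The best cut leaves $\Theta(\sqrt{N\log N})$. For every
$k<d$ the best $k$ cuts leave $\Theta(\sqrt{N\log^{(k)}N})$, where $\log^{(k)}$
is the $k$-fold logarithm. At $k=d$ the count becomes bounded in probability,
with cuts that can be found in linear time. The lower bounds persist even if
the test may use every primal point, including the optimum, and the whole
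regularization path below the reference. We also find the tight orders when
$1/n\ll C\ll1$, where $n$ is the sample size.
\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{ost} training samples of an SVM lie strictly on one side of
the margin. If that side is known in advance, the sample can be taken out of
the optimization. \emph{Safe sample screening} \cite{Ogawa13,Ogawa14,Wang14},
which grew out of safe feature elimination \cite{ElGhaoui}, obtains this
knowledge from a region that is certain to contain the optimal classifier.

Ogawa, Suzuki, Suzumura and Takeuchi \cite{Ogawa14} build such regions from a
\emph{reference solution}, the optimum for a smaller regularization parameter
$\Cr<C$. Their Ball Test 1 (BT1) uses the reference alone. Their Intersection
Test (IT) adds one of $2^n$ further balls, indexed by a cut
$\hat\bs\in\{0,1\}^n$. They ask for the cut that makes the intersection
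smallest, and they pick one by a surrogate criterion. They also name the search
for a better reference solution as future work. This leaves open how much
could be gained from a better cut, from more cuts, or from better primal
points.

We answer these questions for linear SVMs on random data in fixed dimension
$d\ge2$. Table \ref{tab:main} lists the results. In the two-dimensional
Gaussian model of \cite[Fig.~1]{Ogawa14}, with $C=10$ and $\Cr=5$, they say
that the published cut leaves $\Theta(n)$ samples, the best cut leaves
$\Theta(\sqrt{n\log n})$, and two suitable cuts leave $O_P(1)$. In higher
dimensions each further cut replaces the logarithmic factor by its logarithm,
until the $d$th cut removes the square root as well.

\begin{table}[h]
\caption{Samples left unscreened, where $N=n(C/\Cr-1)$ and $J=1/\Cr-1/C$}
\label{tab:main}
\centering
\begin{tabular}{l|l|l}
Region & Samples left & Theorem\\ \hline\hline
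BT1, published IT, sequential Gap Safe and RYU balls & $\Theta(N)$ & \ref{th:published}\\
Best $d$ RYU balls at the reference solution ($J\to\infty$) & $\Theta(\sqrt{NJ})$ & \ref{th:fractional}\\
BT1 and the best $k$ binary cuts, $1\le k<d$ & $\Theta\bigl(\sqrt{N(J+\log^{(k)}N)}\bigr)$ & \ref{th:main}\\
BT1 and $d$ explicit binary cuts & $O(J)+O_P(1)$ & \ref{th:dcuts}
\end{tabular}
\end{table}

Later work has produced a series of smaller safe balls, of which the RYU ball
\cite{RYU} contains the others as special cases or improves on them. Those
results compare regions by inclusion. We know of no earlier lower bound on the
number of samples left by an optimally chosen intersection
(see \S\ref{sec:related}).

The tests and the data model are set up in \S\ref{sec:svm}. The main results
are stated in \S\ref{sec:limits}, and \S\ref{sec:practice} explains how to find
good cuts. We conclude in \S\ref{sec:conclusion}. All proofs are in the
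appendices.

\noindent{\bf Notation}:
Vectors and matrices are bold, vector norms are Euclidean, and $I\{\cdot\}$ is
an indicator. For a matrix, $\|\bZ\|$ is the sum of the norms of its columns.
The letters $c$ and $K$ stand for positive constants that may change from line
to line. They depend only on the data distribution and on the upper bounds in
assumption (A2) below. Constants with subscripts are fixed. ``W.h.p.'' means
with probability tending to one as $n\to\infty$, and $O_P(1)$ denotes a
sequence that is bounded in probability.

\section{Support vector machine and screening tests}
\label{sec:svm}
For training samples $(\bm x_i,y_i)\in\RR^d\times\{\pm1\}$, $i=1,\dots,n$, put
\[
\bz_i\triangleq y_i\bm x_i,\qquad t_i(\bw)\triangleq1-\bz_i^\top\bw,\qquad
\xi(\bw)\triangleq\sum_i\max\{0,t_i(\bw)\}.
\]
The SVM solution $\bw^*_{[C]}$ minimizes
$\cP_{[C]}(\bw)\triangleq\frac12\|\bw\|^2+C\xi(\bw)$. The index sets $\cL$,
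$\cE$ and $\cR$ collect the samples with $t_i>0$, $t_i=0$ and $t_i<0$ at this
solution. We call $\{\bw\mid t_i(\bw)=0\}$ the hyperplane of sample $i$.

A \emph{cut} is a vector $\bs\in[0,1]^n$. It is \emph{binary} if
$\bs\in\{0,1\}^n$. Put $\bz_{\bs}\triangleq\sum_is_i\bz_i$ and
$\ell_{\bs}(\bw)\triangleq\sum_is_it_i(\bw)\le\xi(\bw)$. The dual solution
divided by $C$ is a cut $\bs^*_{[C]}$. It equals $1$ on $\cL$ and $0$ on $\cR$,
and $\bw^*_{[C]}=C\bz_{\bs^*_{[C]}}$. We abbreviate
\[
\bw^*\triangleq\bw^*_{[C]},\qquad \bw_0\triangleq\bw^*_{[\Cr]},\qquad
\bs^0\triangleq\bs^*_{[\Cr]},\qquad \delta\triangleq C/\Cr-1>0 .
\]

\subsection{Balls and cuts}
For every $\tilde\bw\in\RR^d$ and every cut $\bs$, the optimum $\bw^*$ lies in
the ball
\begin{equation}\label{eq:ball}
\cB(\tilde\bw,\bs)\triangleq\{\bw\mid q_{\tilde\bw,\bs}(\bw)\le0\},\quad
q_{\tilde\bw,\bs}(\bw)\triangleq
\|\bw\|^2-\tilde\bw^\top\bw-C\xi(\tilde\bw)+C\ell_{\bs}(\bw).
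\end{equation}
In the terms of \cite{Ogawa14}, this combines the necessary condition NC1 at
$\tilde\bw$ with NC2 if $\bs=\bs^*_{[\check C]}$ for some $\check C$, and with
NC3 if $\bs$ is binary. The center is $(\tilde\bw+C\bz_{\bs})/2$. The squared
radius is the duality gap of the pair $(\tilde\bw,C\bs)$ minus
$\|\tilde\bw-C\bz_{\bs}\|^2/4$. Thus \eqref{eq:ball} is exactly the RYU ball of
that pair, and it lies inside the corresponding Gap Safe ball
\cite[Theorem 4.1, Proposition 4.4]{RYU}.

BT1, which is also the DVI test of \cite{Wang14}, uses $\cB(\bw_0,\bs^0)$. This
ball has the segment from $\bw_0$ to $(1+\delta)\bw_0$ as a diameter. The
Intersection Test with $k$ cuts uses the region
\[
\Theta^{\rm IT}(\bs^1,\dots,\bs^k)\triangleq\bigcap_{j=0}^k\cB(\bw_0,\bs^j).
\]
The test of \cite{Ogawa14} has $k=1$ and the cut
\begin{equation}\label{eq:shat}
\hat s_i=I\{(1+\delta/2)\,\bz_i^\top\bw_0<1\}.
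\end{equation}

For the lower bounds we also consider a smaller, idealized region
$\Theta^{\rm all}(\bs^1,\dots,\bs^k)$. It is the intersection of
$\cB(\tilde\bw,\bs)$ over \emph{all} $\tilde\bw\in\RR^d$ and all
\[
\bs\in\{\bs^1,\dots,\bs^k\}\cup\{\bs^*_{[\check C]}\mid0<\check C\le\Cr\}.
\]
It combines every instance of NC1, every instance of NC2 up to the reference,
and $k$ instances of NC3.

Sample $i$ \emph{survives} a region $\Theta$ if
$\min_{\Theta}t_i\le0\le\max_{\Theta}t_i$, so that the screening rule cannot
assign it to $\cL$ or $\cR$. We write $\nu(\Theta)$ for the number of
survivors. Our main object is
\[
\nu_k\triangleq\min_{\bs^1,\dots,\bs^k\in\{0,1\}^n}
\nu\bigl(\Theta^{\rm IT}(\bs^1,\dots,\bs^k)\bigr).
\]
The cuts may depend on the data in any way, at any computational cost.

\subsection{Data model}
We fix $d\ge2$ and assume the following throughout.
\begin{itemize}
\item[(A1)] The $\bz_i$ are independent with a common continuous density $p$,
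where $0<p(\bz)\le Ke^{-c\|\bz\|}$ and $\EE\bz_i\ne\bm0$.
\item[(A2)] $C$ and $\delta$ may depend on $n$. Both are bounded above,
$nC\to\infty$, and $n\delta\to\infty$.
\end{itemize}
Put
\[
N\triangleq n\delta,\qquad J\triangleq\delta/C=1/\Cr-1/C,\qquad
L_0\triangleq N,\qquad L_{k+1}\triangleq\log L_k .
\]
Then $L_k=\log^{(k)}N\to\infty$ for each $k$, and $J/N\to0$. If $C$ is fixed,
$J$ is bounded. Almost surely any $d$ samples are linearly independent and no
$d+1$ sample hyperplanes meet.

The risk $G(\bw)\triangleq\EE\max\{0,t_1(\bw)\}$ is convex and coercive, and
$\nabla G(\bm0)=-\EE\bz_1\ne\bm0$. For $\bw\neq\bm0$ it has the continuous
positive definite Hessian $\|\bw\|^{-1}\int_{H_{\bw}}\bz\bz^\top p(\bz)$, where
$H_{\bw}\triangleq\{\bz\mid\bz^\top\bw=1\}$ (cf.\ \cite{Koo}). Hence $G$ has a
unique minimizer $\bar\bw\ne\bm0$. Let $W$ be the closed ball with center
$\bar\bw$ and radius $\|\bar\bw\|/2$. Let $U$ be a ball around the origin, of
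radius at most $1$, such that $\bz^\top\bw\le1/2$ for all $\bz\in U$ and
$\bw\in W$.

\section{The Limits of the Intersection Test}
\label{sec:limits}
\subsection{Basic idea}
We begin with an informal picture for fixed $C$. The BT1 ball has radius of
order $\delta$ and has $\bw_0$ on its boundary. Take the cut that indicates
$\cL$ at the reference, and switch off $m$ samples that lie within $O(m/n)$ of
the margin. Near $\bw_0$ the new ball acts like a half-space. Its boundary
passes at distance about $m/n$ from $\bw_0$, and its normal is about the sum of
the switched samples. If this normal is parallel to $\bw_0$, only a cap of
height $m/n$ and width $\sqrt{\delta m/n}$ remains. Such a cap meets about
$\sqrt{Nm}$ sample hyperplanes. The cut \eqref{eq:shat} has $m$ of order $N$,
so it gains at most a constant factor.

A smaller $m$ is better, but it offers only $e^{O(m)}$ cuts, and the normal
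must be aligned to within roughly $N^{-1/2}$. This forces $m\approx\log N$.
A second cut can repair the misalignment $e^{-cm}$ of the first. It enters with
that tiny weight, so it may switch exponentially more samples at no extra cost,
and $m\approx\log\log N$ suffices. The lower bound shows that no other use of
the cuts beats this tower.

\subsection{Intersections of few balls}
The size of an intersection of at most $d$ balls is determined by a small
convex program. Results of this type are due to Beck \cite{Beck}.

\begin{lemm}[Few balls]\label{le:balls}
Let $q_j(\bu)=\|\bu\|^2+\bv_j^\top\bu-g_j$ with $g_j\ge0$, $j=0,\dots,k$. For a
probability vector $\bm\lambda$ put $\bv_{\bm\lambda}=\sum_j\lambda_j\bv_j$ and
$g_{\bm\lambda}=\sum_j\lambda_jg_j$. Then
\begin{equation}\label{eq:rho}
\rho^2\triangleq\min_{\bm\lambda}
\Bigl(\tfrac14\|\bv_{\bm\lambda}\|^2+g_{\bm\lambda}\Bigr)
=-\min_{\bu}\max_jq_j(\bu).
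\end{equation}
The set $\{\max_jq_j\le0\}$ lies in a ball of radius $\rho$ that contains
$\bm0$. If $k<d$, the set contains a point of norm $r$ for every
$r\in[0,\rho]$.
\end{lemm}

\subsection{The samples near the margin}
For $\bw\ne\bm0$ let $\bb_1,\dots,\bb_d$ be the vertices of a regular simplex
in $H_{\bw}$ with centroid $\bw/\|\bw\|^2$ and circumradius $1$, chosen
measurably in $\bw$. Put $\eta\triangleq1/(3d(\|\bw\|+d))$. The Gram matrix of
the $\bb_j$ has eigenvalues $d/\|\bw\|^2$ and $d/(d-1)$, so
$\max_j|\bb_j^\top\bu|\ge3d\eta\|\bu\|$. Since $\sum_j\bb_j$ is a positive
multiple of $\bw$, it follows that
\begin{equation}\label{eq:simplex}
\bw^\top\bu\ge0\quad\Rightarrow\quad\max_j\bb_j^\top\bu\ge3\eta\|\bu\|.
\end{equation}
For $h_0\ge1$ we call $\bw\in W$ \emph{$h_0$-regular} if the following hold,
with $t_i=t_i(\bw)$ and constants $K_0,c_0$ fixed in
Appendix \ref{app:lemmas}.
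\begin{itemize}
\item[(R1)] $\sum_i(1+\|\bz_i\|)\,I\{n|t_i|\le h(1+\|\bz_i\|)\}\le K_0h$ for
all $h\ge h_0$.
\item[(R2)] For all $j$, both signs $\sigma$ and all $h\in[h_0,n]$, at least
$c_0h$ samples satisfy $\|\bz_i-\bb_j\|\le\eta$ and $0<\sigma nt_i\le h$.
\end{itemize}

\begin{lemm}[Regular points]\label{le:regular}
Let $\bw$ be $h_0$-regular and $h\ge h_0$.
\begin{itemize}
\item[(a)] A region within distance $h/n$ of $\bw$ has at most $K_0h$
survivors.
\item[(b)] If $h_0/(\eta n)\le\|\bu\|\le1/\eta$, at least $cn\|\bu\|$ samples
satisfy $t_i(\bw)t_i(\bw+\bu)<0$ and $|t_i(\bw+\bu)|\ge\eta\|\bu\|$. They
survive every region that contains $\bw$ and $\bw+\bu$.
\item[(c)] If $\bm\omega\in[0,1]^n$ and $n\sum_i\omega_i|t_i|\le h^2$, then
$\sum_i\omega_i\|\bz_i\|\le Kh$.
\item[(d)] At most $e^{K_1h}$ index sets $F$ satisfy
$n\sum_{i\in F}|t_i|\le h^2$, where $K_1\ge1$ is a constant.
\end{itemize}
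\end{lemm}

The SVM solution depends on the samples near its own margin. The next lemma
removes this dependence at the price of a constant factor. For an index set
$\cI$, let $\bZ_{\cI}$ be the matrix with columns $\bz_i$, $i\in\cI$, and let
$\Pi_{\cI}\triangleq\{\bz_i\mid i\notin\cI,\ \bz_i\notin U\}$. Let $\Pi$ be the
set of those among $n-d$ fresh samples that fall outside $U$. Let $\cZ_R$ be
the set of invertible $d\times d$ matrices with $\|\bZ\|\le R$ and
$\bZ^{-\top}\bm1\in W$.

\begin{lemm}[Decoupling]\label{le:decouple}
Consider the solution for $C'\in\{C,\Cr\}$, with its set $\cE$. Put
$\bm\theta=\bs^*_{[C']}$ and $\ba=\sum_{i\in\cE}\theta_i\bz_i$. For every
$\epsilon>0$ there is an $R$ such that, for all large $n$ and every measurable
set $\cA$,
\[
\Pr\{\bZ_{\cE}\notin\cZ_R\text{ or }(\bZ_{\cE},\ba,\Pi_{\cE})\in\cA\}
\le\epsilon+R\sup_{\bZ\in\cZ_R}\int_{\|\ba'\|\le R}
\Pr\{(\bZ,\ba',\Pi)\in\cA\}\,d\ba'.
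\]
\end{lemm}

\begin{lemm}[Solutions are regular]\label{le:solreg}
For every $\epsilon>0$ there is an $h_0$ such that, for all large $n$, both
$\bw^*$ and $\bw_0$ lie in $W$ and are $h_0$-regular with probability at least
$1-\epsilon$. In particular this holds w.h.p.\ whenever $h_0\to\infty$.
\end{lemm}

The last tool supplies well aligned cuts.

\begin{lemm}[Signed sums]\label{le:sums}
Let $\bm Y_1,\dots,\bm Y_m$ be independent and uniform on
$[-\frac12,\frac12]^D$, and let $\gamma=(\log2)/(2D)$. Fix $R$. Uniformly over
$\|\bm y\|\le R\sqrt m$, the probability that some signs $\sigma_i$ give
$\|\sum_i\sigma_i\bm Y_i-\bm y\|\le e^{-\gamma m}$ tends to one as
$m\to\infty$.
\end{lemm}

\noindent
Appendix \ref{app:lemmas} proves these five lemmas.

\subsection{The number of surviving samples}
We first measure the existing sequential tests.

\begin{theo}[The published cut]\label{th:published}
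For the cut \eqref{eq:shat}, w.h.p.
\[
cN\le\nu\bigl(\Theta^{\rm IT}(\hat\bs,\bm0)\bigr)
\le\nu\bigl(\Theta^{\rm IT}(\hat\bs)\bigr)
\le\nu\bigl(\cB(\bw_0,\bs^0)\bigr)\le KN.
\]
\end{theo}

\noindent
The function $q_{\bw_0,\bs}$ is affine in $\bs$. Hence
$\Theta^{\rm IT}(\hat\bs,\bm0)$ lies in every RYU or Gap Safe ball built from
$\bw_0$ and a feasible multiple of the reference dual solution, and these tests
leave at least $cN$ samples too. The next theorem shows how much the best dual
points can do for such balls.

\begin{theo}[Arbitrary dual points]\label{th:fractional}
Suppose $J\to\infty$, and consider the balls $\cB(\bw_0,\bs)$ with
$\bs\in[0,1]^n$. W.h.p.\ every intersection of at most $d$ of them has at least
$c\sqrt{NJ}$ survivors, and a single one has at most $K\sqrt{NJ}$. The
intersection of all of them has at least $cJ$ survivors w.h.p.
\end{theo}

Our main result is the following.

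\begin{theo}[Iterated-logarithm law]\label{th:main}
Let $1\le k<d$. Then w.h.p.
\[
c\sqrt{N(J+\log^{(k)}N)}\ \le\ \nu_k\ \le\ K\sqrt{N(J+\log^{(k)}N)}.
\]
If $J\le\log^{(k)}N$, and in particular if $C$ is fixed, then w.h.p.\ the lower
bound also holds for $\nu(\Theta^{\rm all}(\bs^1,\dots,\bs^k))$,
simultaneously for all binary $\bs^1,\dots,\bs^k$.
\end{theo}

\noindent
For fixed $C$, then, neither better primal points nor the whole earlier path
improves the best test with $k<d$ binary cuts by more than a constant factor.
Appendix \ref{app:theorems} proves the three theorems.

\section{Choosing the Cuts in Practice}
\label{sec:practice}
\subsection{How to select $d$ cuts}
Here $\cL$, $t_i$, $\ba$, $\bb_j$ and $\eta$ refer to the reference solution.
For $F\subseteq\cL$ let $\bs_F$ be the indicator vector of $\cL\setminus F$.
Put
\[
m\triangleq1+\lfloor\|\ba-J\bw_0\|/\eta\rfloor .
\]
For $j=1,\dots,d$, let $F_j$ consist of the $m$ samples of $\cL$ with the
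smallest $t_i$ among those with $\|\bz_i-\bb_j\|\le\eta$. Let $t_{\max}$ be the
largest $t_i$ that is selected.

\begin{theo}[$d$ cuts]\label{th:dcuts}
Whenever these sets exist, $\Theta^{\rm IT}(\bs_{F_1},\dots,\bs_{F_d})$ lies in
the ball with center $\bw_0$ and radius $t_{\max}/\eta$. They exist w.h.p. The
radius is at most $(KJ+O_P(1))/n$, and the ball has at most $KJ+O_P(1)$
survivors.
\end{theo}

\noindent
The proof is in Appendix \ref{app:theorems}. By Theorem \ref{th:fractional},
when $J\to\infty$ these $d$ cuts are within a constant factor of all cuts
together.

\subsection{Computational complexity}
Given the reference solution, the cuts of Theorem \ref{th:dcuts} take $O(n)$
arithmetic operations by linear-time selection. Screening is then one Ball Test
per sample.

If $J\le\log N$, cuts that attain the upper bound of Theorem \ref{th:main} can
be found w.h.p.\ in $O(n)+N^{O(1)}$ operations. By (R1), the sets $F_j$ in its
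proof lie among the $K\log N$ samples of $\cL$ nearest to the margin. We can
therefore try all $k$-tuples of subsets of these samples and keep the one with
the smallest $\rho$ in \eqref{eq:rho}. The bound holds for the enclosing ball
of Lemma \ref{le:balls}, so one Ball Test per sample again suffices.

\subsection{Relation with existing approaches}
\label{sec:related}
Binary cuts come from the one-slack formulation of the SVM \cite{Joachims}.
Their use for screening, and the idea of intersecting the resulting balls, are
due to \cite{Ogawa14}. Later regions include duality-gap balls
\cite{Ndiaye17,Shibagaki}, their refinements \cite{Yamada,RYU}, and ellipsoids
\cite{Mialon}. The analysis in \cite{Ndiaye20} bounds the number of solver
iterations after which dynamic screening identifies the active set. Our lower
bounds do not restrict a dynamic rule that improves both the primal point and a
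non-binary dual point, since its ball shrinks to $\bw^*$ as the problem is
solved.

The closest techniques come from random integer programming, where the
integrality gap has the scale $(\log^2n)/n$ \cite{GMS,DF,Borst}. Switching
cheap variables so that a subset sum hits a target is the method of
\cite{DF,Borst}. Counting bounds like Lemma \ref{le:regular}(d) appear in
\cite{Dey,Borst}. Lemma \ref{le:sums} is the second moment argument of
\cite{KKLO,Costello}. The sum over vertices behind Lemma \ref{le:decouple} is
modelled on the exact distribution of regression quantiles \cite{KB}. To our
knowledge, the tower of scales for $k$ cuts and its matching lower bound are
new.

\section{Conclusion}
\label{sec:conclusion}
For fixed $C$, a better cut improves the Intersection Test from $N$ to
$\sqrt{N\log N}$ surviving samples, and no cut does better. Further cuts only
iterate the logarithm until their number reaches the dimension. These results
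are asymptotic, and we report no experiments. They assume a linear kernel,
a fixed dimension and a density for $y_i\bm x_i$, which excludes an appended
constant feature. The leading constants, and the behavior when $d$ grows with
$n$, remain open.

\appendices
\section{Proofs of the lemmas}
\label{app:lemmas}
We use two classical facts. The first is the \emph{local limit theorem}
\cite[Theorem 19.1]{BR}: for i.i.d.\ vectors with a bounded density and finite
variance, the density of the standardized sum converges uniformly to the
Gaussian density. The second is the \emph{Blaschke--Petkantschin formula} for
hyperplanes \cite[Theorem 7.2.7]{SW}. In our coordinates it says that, for
$f\ge0$,
\begin{equation}\label{eq:BP}
\int_{\RR^{d\times d}}f(\bZ)\,d\bZ
=\int_{\RR^d}\|\bw\|^{-d}\int_{(H_{\bw})^d}f(\bZ)\,|\det\bZ|\;d\bZ\,d\bw ,
\end{equation}
where the inner integral uses surface measure for each column.

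\begin{IEEEproof}[Proof of Lemma \ref{le:balls}]
We have $\sum_j\lambda_jq_j(\bu)=\|\bu+\bv_{\bm\lambda}/2\|^2
-(\|\bv_{\bm\lambda}\|^2/4+g_{\bm\lambda})$. The minimax theorem gives
\eqref{eq:rho} and a saddle point $(\bu_c,\bm\lambda)$ with
$\bu_c=-\bv_{\bm\lambda}/2$. The enclosing ball is
$\{\sum_j\lambda_jq_j\le0\}$. If $k<d$, take a unit vector $\be$ orthogonal to
all $\bv_j-\bv_0$. Then
\[
q_j(\bu_c\pm\rho\be)=q_j(\bu_c)\pm\rho(\bv_j-\bv_{\bm\lambda})^\top\be+\rho^2\le0 .
\]
One of these two points has norm at least $\rho$. The set is convex and
contains $\bm0$, so it contains points of every smaller norm.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{le:regular}]
(a) A survivor has $n|t_i|\le h\|\bz_i\|$, so (R1) applies.

(b) If $\bw^\top\bu\ge0$, choose $j$ by \eqref{eq:simplex}. Apply (R2) with
$\sigma=+1$ and $h=n\eta\|\bu\|$. The samples obtained have
$0<t_i\le\eta\|\bu\|$ and $\bz_i^\top\bu\ge2\eta\|\bu\|$, so
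$t_i(\bw+\bu)\le-\eta\|\bu\|$. If $\bw^\top\bu<0$, apply \eqref{eq:simplex} to
$-\bu$ and take $\sigma=-1$.

(c) The samples counted in (R1) contribute at most $K_0h$. The others have
$\|\bz_i\|\le n|t_i|/h$ and contribute at most $h$.

(d) The number of sets is at most
$e^h\prod_i(1+e^{-n|t_i|/h})\le\exp(h+\sum_ie^{-n|t_i|/h})$. By (R1) the last
sum is at most $\sum_{j\ge1}e^{1-j}K_0jh\le Kh$.
\end{IEEEproof}

\medskip
\noindent{\bf Regularity at a deterministic point.}
Fix $\bw\in W$. In the shell $j-1\le\|\bz\|<j$, the set
$\{|1-\bz^\top\bw|\le\epsilon(1+\|\bz\|)\}$ has volume at most
$K\epsilon j^d$. By (A1), the sum in (R1) taken over $\Pi$ therefore has mean
and variance at most $Kh$. Each count in (R2) involves only samples outside
$U$, because $\eta\|\bw\|<1/2$. Since $p$ is positive and continuous, the count
is binomial with mean at least $ch$.

Apply Chebyshev's inequality at $h=h_0,2h_0,4h_0,\dots$ and use monotonicity in
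$h$. For suitable $K_0$ and $c_0$ we obtain, uniformly in $\bw\in W$,
\begin{equation}\label{eq:fixed}
\Pr\{\Pi\text{ satisfies (R2), and (R1) with }K_0-9\text{ in place of }K_0\}
\ge1-K/h_0 .
\end{equation}
Samples in $U$ enter (R1) only if $h\ge n/4$, and then add at most $2n\le8h$.
Any $d$ further samples, forming a matrix $\bZ$, add at most $d+\|\bZ\|$. So the
event in \eqref{eq:fixed} makes $\bw$ $h_0$-regular for the whole sample as
soon as $h_0\ge d+\|\bZ\|$.

\begin{IEEEproof}[Proof of Lemma \ref{le:decouple}]
Write $\bw'=\bw^*_{[C']}$, and note that $nC'\to\infty$.

{\bf Step 1: localization.}
Let $\bar\bw_n$ minimize $G(\bw)+\|\bw\|^2/(2nC')$, so that
$\bar\bw_n\to\bar\bw$. Let $\bm A$ be the Hessian of $G$ at $\bar\bw$, and fix
$T\ge1$. For each of the $2d$ signed coordinate vectors $\be$ put
$\bu_{\be}=Tn^{-1/2}\bm A^{-1}\be$. The gradient $\bm g_{\be}$ of
$\cP_{[C']}/(nC')$ at $\bar\bw_n+\bu_{\be}$ has mean $Tn^{-1/2}(\be+o(1))$ and
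variance $O(1/n)$. Hence, with probability at least $1-K/T^2$,
\[
\|\sqrt n\,\bm g_{\be}/T-\be\|\le1/(2\sqrt d)\quad\text{for all }\be .
\]
Put $\bu=\bw'-\bar\bw_n$. Convexity gives $\bm g_{\be}^\top(\bu-\bu_{\be})\le0$.
Choosing $\be$ with $\be^\top\bu\ge\|\bu\|/\sqrt d$, we get
$\|\bu\|\le4\sqrt d\,\|\bu_{\be}\|\le KT/\sqrt n$. We fix $T$ so that this fails
with probability at most $\epsilon/3$.

{\bf Step 2: a nearby vertex.}
Let $\Gamma$ be the closed face of the hyperplane arrangement that has $\bw'$ in
its relative interior. By \eqref{eq:fixed}, $\bar\bw_n$ is $\sqrt n$-regular
w.h.p. A hyperplane that strictly separates $\bar\bw_n$ from a point of $\Gamma$
also separates it from $\bw'$. By Lemma \ref{le:regular}(a) there are at most
$KT\sqrt n$ such hyperplanes. By Lemma \ref{le:regular}(b), $\Gamma$ then has no
point at distance $T'/\sqrt n$ from $\bar\bw_n$, for a large constant $T'$.
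Being convex, $\Gamma$ lies in the ball $W_n\subset W$ with that center and
radius.

For $|\cI|=d$ define
\[
\bw_{\cI}\triangleq\bZ_{\cI}^{-\top}\bm1,\qquad
\ba_{\cI}\triangleq\bw_{\cI}/C'-\sum_{i\notin\cI}\bz_iI\{t_i(\bw_{\cI})>0\}.
\]
The polytope $\Gamma$ has a vertex $\bw_{\cI}\in W_n$ with $\cI\supseteq\cE$.
For $i\notin\cI$ the sign of $t_i$ is the same at $\bw_{\cI}$ and at $\bw'$.
Since $\bw'=C'\bz_{\bm\theta}$,
\begin{equation}\label{eq:aI}
\ba_{\cI}=\bZ_{\cI}\bm\theta_{\cI}+(\bw_{\cI}-\bw')/C'.
\end{equation}

{\bf Step 3: a union bound over vertices.}
W.h.p.\ at least $cn$ samples lie in $U$. Fix $\cI$, and condition on
$\bZ_{\cI}$ and $\Pi_{\cI}$, with $\bw_{\cI}\in W_n$. This determines the number
of samples in $U$. These samples are i.i.d.\ with a fixed bounded density, and
all of them enter the sum that defines $\ba_{\cI}$. If there are at least $cn$
of them, the local limit theorem bounds the conditional density of $\ba_{\cI}$
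by $Kn^{-d/2}$. Also, $\Pi_{\cI}$ is independent of $\bZ_{\cI}$ and distributed
as $\Pi$. Therefore, uniformly over measurable sets $\cA'$,
\begin{equation}\label{eq:union}
\Pr\{\exists\cI:\bw_{\cI}\in W_n,\ (\bZ_{\cI},\ba_{\cI},\Pi_{\cI})\in\cA'\}
\le o(1)+\iint\Pr\{(\bZ,\ba',\Pi)\in\cA'\}\,d\ba'\,\mu_n(d\bZ),
\end{equation}
where
$\mu_n(d\bZ)=K\binom nd n^{-d/2}\Pr\{\bZ_{\cI}\in d\bZ,\ \bw_{\cI}\in W_n\}$.
The volume of $W_n$ is $O(n^{-d/2})$. By \eqref{eq:BP} and (A1), each moment
$\int(1+\|\bZ\|)^j\mu_n(d\bZ)$ is thus bounded uniformly in $n$.

{\bf Step 4: the solution is that vertex.}
Let $\Delta(\bw,\Pi)$ be the supremum of $\|\bu\|\le1$ such that no hyperplane
of $\Pi$ strictly separates $\bw$ from $\bw+\bu$. By the proof of
Lemma \ref{le:regular}(b), $\Delta>r$ forces one of the $2d$ counts in (R2),
at $h=n\eta r$, to vanish. So $\Pr\{\Delta>r\}\le2de^{-cnr}$, and
$\EE\Delta^j\le Kn^{-j}$ for $j\le d$.

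Suppose the vertex of Step 2 has $\cI\ne\cE$. Then $\bm\theta_{\cI}$ has a
coordinate in $\{0,1\}$. By \eqref{eq:aI}, $\ba_{\cI}$ is within
$\Delta(\bw_{\cI},\Pi_{\cI})/C'$ of the boundary of $\bZ_{\cI}[0,1]^d$. For
given $\bZ$, the expected volume of this neighborhood is at most
\[
K\,\EE\bigl[(\Delta/C')(\|\bZ\|+\Delta/C')^{d-1}\bigr]
\le K(1+\|\bZ\|)^{d-1}/(nC').
\]
By \eqref{eq:union}, this case has probability $o(1)$.

Otherwise $\cI=\cE$ and $\ba_{\cI}=\ba\in\bZ_{\cE}[0,1]^d$, so that
$\|\ba\|\le\|\bZ_{\cE}\|$. By \eqref{eq:union}, this happens together with
$\|\bZ_{\cE}\|>R$ with probability at most
$o(1)+R^{-1}\int\|\bZ\|^{d+1}\mu_n(d\bZ)$. Choose $R$ so that the last term is
at most $\epsilon/3$ and $R$ exceeds the mass of $\mu_n$. It remains to apply
\eqref{eq:union} to $\cA'=\cA\cap\{\|\bZ\|\le R,\ \|\ba'\|\le R\}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{le:solreg}]
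Apply Lemma \ref{le:decouple} with $\epsilon/4$ to each solution. Let $\cA$ be
the failure of the event in \eqref{eq:fixed} at $\bw=\bZ^{-\top}\bm1$. The bound
is $\epsilon/4+KR^{d+1}/h_0$. Now take $h_0\ge d+R$ large enough.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{le:sums}]
Let $f_m\le1$ be the density of $\bm Y_1+\dots+\bm Y_m$, and let $\varphi_m$ be
the Gaussian density with the same mean and covariance. Let $Q$ be the ball of
radius $e^{-\gamma m}$ around $\bm y$. Its volume $|Q|$ is a constant times
$2^{-m/2}$. Let $X$ count the sign vectors whose sum lies in $Q$. Since
$\varphi_m(\bm y)$ is of order $m^{-D/2}$, the local limit theorem gives
\[
\EE X=(1+o(1))\,2^m\varphi_m(\bm y)|Q|\to\infty .
\]
If two sign vectors differ in $l$ places, $0<l<m$, their sums have the joint
density
\[
2^{-D}f_{m-l}\bigl(\tfrac{\bm y_1+\bm y_2}2\bigr)
f_l\bigl(\tfrac{\bm y_1-\bm y_2}2\bigr).
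\]
For $|l-m/2|\le m^{2/3}$ this equals $(1+o(1))\varphi_m(\bm y)^2$ on
$Q\times Q$, because
$2^{-D}\varphi_{m/2}(\bm y)\varphi_{m/2}(\bm0)=\varphi_m(\bm y)^2$. For the
other $l$ it is at most $1$, and those pairs form a fraction at most
$2e^{-2m^{1/3}}=o(m^{-D})$ of all pairs. The pairs with $l\in\{0,m\}$ add at
most $2\EE X$ to $\EE X^2$. Thus $\EE X^2\le(1+o(1))(\EE X)^2$, and
$\Pr\{X>0\}\to1$.
\end{IEEEproof}

\section{Proofs of the theorems}
\label{app:theorems}
Each proof uses a \emph{base point} $\bw\in\{\bw_0,\bw^*\}$. Its optimal cut is
denoted by $\bm\theta$, and $t_i$, $\cL$, $\cE$ and $\ba$ refer to it. We write
$\pi$ for the orthogonal projection onto $\bw^\perp$. For a cut $\bs$ put
\[
\bv_{\bs}\triangleq\bw-C\bz_{\bs},\qquad
h_{\bs}^2\triangleq n\sum_i|\theta_i-s_i||t_i|,\qquad
g_{\bs}\triangleq C(\xi(\bw)-\ell_{\bs}(\bw))=Ch_{\bs}^2/n .
\]
Then $q_{\bw,\bs}(\bw+\bu)=\|\bu\|^2+\bv_{\bs}^\top\bu-g_{\bs}$. We have
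$\bv_{\bm\theta}=-\delta\bw_0$ at the base point $\bw_0$, and
$\bv_{\bm\theta}=\bm0$ at $\bw^*$. If $\bw$ is $h_0$-regular,
Lemma \ref{le:regular}(c) gives
\begin{equation}\label{eq:vbound}
\|\bv_{\bs}-\bv_{\bm\theta}\|
=C\Bigl\|\sum_i(\theta_i-s_i)\bz_i\Bigr\|\le KC\max\{h_0,h_{\bs}\}.
\end{equation}
At the base point $\bw_0$, the cut $\bs_F$ of \S\ref{sec:practice} has
\begin{equation}\label{eq:vF}
\bv_{\bs_F}=C\Bigl(\ba-J\bw_0+\sum_{i\in F}\bz_i\Bigr),\qquad
g_{\bs_F}=C\sum_{i\in F}t_i .
\end{equation}
Regularity always comes from Lemma \ref{le:solreg}. We prove
Theorem \ref{th:dcuts} before Theorem \ref{th:fractional}, which uses it.

\begin{IEEEproof}[Proof of Theorem \ref{th:published}]
Take the base point $\bw_0$ and $h_0=\sqrt N$. The BT1 ball lies within
$\delta\|\bw_0\|$ of $\bw_0$, so Lemma \ref{le:regular}(a) gives the upper
bound.

We have $\hat\bs=\bs_F$ with $F=\{i\mid0<t_i\le\delta/(2+\delta)\}$. By (R2),
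$|F|\ge cN$. By (R1), at most half of these samples have $nt_i\le c'N$, for a
small constant $c'$. Hence both cuts $\bs\in\{\hat\bs,\bm0\}$ have
$h_{\bs}\ge cN$. By \eqref{eq:vbound}, they satisfy
$g_{\bs}\ge c\delta\|\bv_{\bs}+\delta\bw_0\|$. For $\bu=\epsilon\delta\bw_0$
with a small constant $\epsilon$, both brackets in
\[
q_{\bw_0,\bs}(\bw_0+\bu)=\bigl[\|\bu\|^2-\delta\bw_0^\top\bu\bigr]
+\bigl[(\bv_{\bs}+\delta\bw_0)^\top\bu-g_{\bs}\bigr]
\]
are nonpositive for $\bs\in\{\bs^0,\hat\bs,\bm0\}$. So the region contains
$\bw_0$ and $\bw_0+\bu$, and Lemma \ref{le:regular}(b) applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:dcuts}]
By \eqref{eq:vF} and the choice of $m$, the vector $\bv_{\bs_{F_j}}/(Cm)$ is
within $2\eta$ of $\bb_j$. Let $\bw_0+\bu$ lie in the region. The BT1
inequality gives $\bw_0^\top\bu\ge0$. For the index $j$ supplied by
\eqref{eq:simplex},
\[
Cm\eta\|\bu\|\le\bv_{\bs_{F_j}}^\top\bu\le g_{\bs_{F_j}}\le Cm\,t_{\max}.
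\]
This proves the inclusion. By Lemma \ref{le:decouple}, $\|\ba\|=O_P(1)$, so
$m\le KJ+O_P(1)$. Recall that $J=o(n)$. If $\bw_0$ is $h_0$-regular, apply (R2)
with $h=\max\{h_0,m/c_0\}$. It shows that the sets exist and that
$nt_{\max}\le h$. Lemma \ref{le:solreg} and Lemma \ref{le:regular}(a) give the
remaining claims.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:fractional}]
Take the base point $\bw_0$, $h_0=\sqrt J$ and $\bu=\epsilon(J/n)\bw_0$. By
\eqref{eq:vbound}, for large $n$ every cut satisfies
\[
(\bv_{\bs}+\delta\bw_0)^\top\bu-g_{\bs}
\le KC(h_0+h_{\bs})\|\bu\|-Ch_{\bs}^2/n
\le KC(h_0+n\|\bu\|)\|\bu\|\le K\epsilon\delta\|\bu\|.
\]
Also $\|\bu\|=o(\delta)$. For a small constant $\epsilon$ it follows that
$q_{\bw_0,\bs}(\bw_0+\bu)\le-c\delta J/n$ for all $\bs$. All the balls thus
contain $\bw_0$ and $\bw_0+\bu$, and Lemma \ref{le:regular}(b) gives $cJ$
survivors. For at most $d$ balls, \eqref{eq:rho} gives $\rho^2\ge c\delta J/n$.
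By Lemma \ref{le:balls}, their intersection has a point at distance
$c\sqrt{NJ}/n$ from $\bw_0$. This gives $c\sqrt{NJ}$ survivors.

For the upper bound take $\bs=\bs^*_{[C]}$. The squared radius of
$\cB(\bw_0,\bs)$ is at most the gap $\cP_{[C]}(\bw_0)-\cP_{[C]}(\bw^*)$. Since
$-\delta\bw_0$ is a subgradient of $\cP_{[C]}$ at $\bw_0$, the gap is at most
$\delta\|\bw_0\|\|\bw^*-\bw_0\|$. By Theorem \ref{th:dcuts}, this is at most
$K\delta J/n$ w.h.p. The ball contains $\bw_0$, so Lemma \ref{le:regular}(a)
applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:main}, upper bound]
Take the base point $\bw_0$. Put $D=d-1$, take $\gamma$ from
Lemma \ref{le:sums}, and let $K_2\ge2/\gamma$ be a large constant. Define
\[
m_1=\lceil K_2(J+L_k)\rceil,\qquad
m_j=\lceil K_2L_{k+1-j}\rceil\quad(2\le j\le k),
\]
and let $\varepsilon_0=1$ and $\varepsilon_j=L_{k-j}^{-2}$ for $1\le j\le k$.
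Then $m_j\to\infty$, $m_j=o(n)$ and $e^{-\gamma m_j}\le\varepsilon_j$. For
$j\ge2$ we also have $\varepsilon_{j-1}m_j^2\le K$.

{\bf Step 1: the sets.}
We claim that w.h.p.\ there are sets $F_1,\dots,F_k$ such that $|F_j|=m_j$,
$0<t_i\le K_3m_j/n$ on $F_j$, and
\begin{equation}\label{eq:resid}
\be_j\triangleq\sum_{l\le j}\varepsilon_{l-1}\,
\pi\Bigl(\ba+\sum_{i\in F_l}\bz_i\Bigr)
\quad\text{satisfies}\quad\|\be_j\|\le\varepsilon_j\qquad(1\le j\le k).
\end{equation}
By Lemma \ref{le:decouple}, it suffices to prove this for the fresh samples
$\Pi$, uniformly over deterministic $\bw\in W$ and $\|\ba\|\le R$, for each
fixed $R$.

Identify $\bw^\perp$ with $\RR^D$, and split the fresh samples into $k$ groups
of nearly equal size. For group $j$ consider the slab
\[
\{\bz\mid0<1-\bz^\top\bw\le K_3m_j/n,\ \pi\bz\in[-1,1]^D\}.
\]
For large $n$ it misses $U$, and $p\ge c$ on it, with $c$ independent of $K_3$.
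Accept each sample of the group that lies in the slab with probability
$c/p(\bz)$. The accepted samples are i.i.d.\ uniform on the slab, and their
number is binomial with mean at least $cK_3m_j$.

Pair up the accepted samples. Keep a pair $(\bz,\bz')$ if both
$\bm X=\pi(\bz+\bz')/2$ and $\bm Y=\pi(\bz-\bz')/2$ lie in
$[-\frac12,\frac12]^D$. This has probability $2^{-D}$, and given it, $\bm X$ and
$\bm Y$ are independent and uniform on that cube. For a large constant $K_3$,
w.h.p.\ at least $m_j$ pairs are kept. We use the first $m_j$ of them.

Let $F_j$ contain one sample from each pair. Its projected sum is
$\sum_i\bm X_i+\sum_i\sigma_i\bm Y_i$, where we are free to choose the signs.
Suppose $\|\be_{j-1}\|\le\varepsilon_{j-1}$, starting from $\be_0=\bm0$. The
target
\[
\bm y=-\be_{j-1}/\varepsilon_{j-1}-\pi\ba-\sum_i\bm X_i
\]
is independent of the $\bm Y_i$, and $\|\bm y\|/\sqrt{m_j}=O_P(1)$. By
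Lemma \ref{le:sums}, w.h.p.\ some signs hit it within $\varepsilon_j$. Then
$\|\be_j\|\le\varepsilon_{j-1}\varepsilon_j\le\varepsilon_j$. This proves the
claim.

{\bf Step 2: the weights.}
Take $\bs^j=\bs_{F_j}$. By \eqref{eq:vF} and \eqref{eq:resid},
$\sum_{j\ge1}\varepsilon_{j-1}\bv_{\bs^j}=C\be_k+\zeta\bw_0$ for a scalar
$\zeta$. We have $\ba^\top\bw_0\ge0$, and $\bz_i^\top\bw_0\ge1/2$ on each
$F_j$. For large $K_2$ this gives
\[
\zeta\ge Cm_1/(2\|\bw_0\|^2)-kCJ\ge cCm_1 .
\]
Give $\bs^j$ the weight $\varepsilon_{j-1}$ for $j\ge1$. Give $\bs^0$ the weight
$\zeta/\delta\ge cm_1/J$, which cancels $\zeta\bw_0$. Normalizing these weights
to a probability vector $\bm\lambda$, we get
\[
\|\bv_{\bm\lambda}\|\le\frac{KJC\varepsilon_k}{m_1}\le\frac Kn,\qquad
g_{\bm\lambda}\le\frac{KJC}{m_1n}\sum_{j=1}^k\varepsilon_{j-1}m_j^2
\le\frac{K\delta m_1}n .
\]
So $n\rho\le K\sqrt{Nm_1}$. The enclosing ball of Lemma \ref{le:balls} lies
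within $2\rho$ of $\bw_0$. By Lemma \ref{le:regular}(a), it has at most
$K\sqrt{N(J+L_k)}$ survivors.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:main}, lower bound]
Write $L=L_k$. Along those $n$ with $J>L$, the bound follows from
Theorem \ref{th:fractional}, since $k+1\le d$. So assume $J\le L$. It suffices
to treat $\Theta^{\rm all}$, which is contained in $\Theta^{\rm IT}$.

Take the base point $\bw^*$. For a constant $c_1\in(0,1]$ chosen in Step 3, put
\[
M=c_1^2L,\qquad h_0=\sqrt M,\qquad r=\sqrt{\delta M/n}.
\]
We work on the event that $\bw^*$ is $h_0$-regular. The region contains
$\bw^*$. By Lemma \ref{le:regular}(b), it suffices to show that w.h.p., for all
binary cuts, it also contains a point at distance $r$ from $\bw^*$. Indeed
$nr=c_1\sqrt{NL}$. The constants $c$ and $K$ below do not depend on $c_1$.

{\bf Step 1: reduction to $k+1$ balls.}
Put $\beta(\tilde\bu)\triangleq C(\xi-\ell_{\bm\theta})(\bw^*+\tilde\bu)$. A
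direct expansion gives
\begin{equation}\label{eq:expand}
q_{\bw^*+\tilde\bu,\bs}(\bw^*+\bu)=\|\bu\|^2
+\bigl[-\tilde\bu^\top\bu-\beta(\tilde\bu)\bigr]
+\bigl[\bv_{\bs}^\top\bu-g_{\bs}\bigr].
\end{equation}
Let $\|\bu\|=r$ and $\bw^{*\top}\bu\ge0$. Note that $r\to0$ and
$h_0^2/n=o(r)$.

The function $\beta$ is convex and vanishes at $\bm0$. It is a sum of
nonnegative terms, and a sample whose $t_i$ changes sign contributes
$C|t_i(\bw^*+\tilde\bu)|$. By Lemma \ref{le:regular}(b),
\begin{equation}\label{eq:beta}
\beta(\tilde\bu)\ge cnC\|\tilde\bu\|^2
\quad\text{for}\quad h_0/(\eta n)\le\|\tilde\bu\|\le1/\eta .
\end{equation}
For larger $\tilde\bu$, convexity gives $\beta(\tilde\bu)\ge cnC\|\tilde\bu\|$.
So for every $\tilde\bu$, the first bracket in \eqref{eq:expand} is at most
$Kh_0r/n+Kr^2/(nC)=o(r^2)$.

Next let $\bs=\bs^*_{[\check C]}$ with $\check C\le\Cr$. Write
$\bw^*_{[\check C]}=\bw^*+\check\bu$, $\tau=C/\check C\ge1+\delta$ and
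$h=\max\{h_0,h_{\bs}\}$. The norm of the solution is nondecreasing in the
regularization parameter, so $\|\check\bu\|\le2\|\bw^*\|\le1/\eta$. Since
$\ell_{\bs}=\xi$ at $\bw^*+\check\bu$, \eqref{eq:vbound} gives
\[
\beta(\check\bu)=\bv_{\bs}^\top\check\bu-g_{\bs}\le KCh\|\check\bu\|.
\]
With \eqref{eq:beta}, this yields $\|\check\bu\|\le Kh/n$. Moreover
$\bv_{\bs}=\bw^*-\tau(\bw^*+\check\bu)$. There are two cases.
\begin{itemize}
\item If $\|\check\bu\|\le\|\bw^*\|/2$, then $\tau\le K(1+Ch)$. Hence
$\|\bv_{\bs}+(\tau-1)\bw^*\|=\tau\|\check\bu\|\le K(1+Ch)h/n$.
\item Otherwise $h\ge cn$. Hence
$\|\bv_{\bs}+\delta\bw^*\|\le K(1+Ch)\le K(1+Ch)h/n$.
\end{itemize}
In both cases
\[
\bv_{\bs}^\top\bu-g_{\bs}\le-\delta\bw^{*\top}\bu+Kr(1+Ch)h/n-Ch_{\bs}^2/n .
\]
If $h=h_0$, the last two terms sum to at most $Krh_0^2/n$. If $h=h_{\bs}$, they
sum to at most $Krh/n-Ch^2/(2n)\le Kr^2/(nC)$. Both bounds are $o(r^2)$.

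Now write $\bv_j$, $g_j$ and $h_j$ for the quantities of $\bs^j$, $1\le j\le k$.
Set $\bv_0=-\delta\bw^*$ and $g_0=0$. We have shown that, for large $n$, the
region contains $\bw^*+\bu$ whenever $\|\bu\|=r$ and
\[
2\|\bu\|^2+\bv_j^\top\bu-g_j\le0\qquad(0\le j\le k).
\]
Here the inequality for $j=0$ ensures $\bw^{*\top}\bu\ge0$. Apply
Lemma \ref{le:balls} to $\bv_j/2$ and $g_j/2$. Such a $\bu$ exists unless some
probability vector $\bm\lambda$ satisfies
\begin{equation}\label{eq:bad}
\|\bv_{\bm\lambda}\|\le4r,\qquad\sum_{j\ge1}\lambda_jh_j^2\le2JM .
\end{equation}
It remains to show that w.h.p.\ no binary cuts and weights satisfy
\eqref{eq:bad}.

{\bf Step 2: the binary cuts must carry weight.}
Assume \eqref{eq:bad}, and put $\Lambda=\sum_{j\ge1}\lambda_j$. By
\eqref{eq:vbound} and the Cauchy--Schwarz inequality,
\[
(1-\Lambda)\delta\|\bw^*\|\le4r+KC\bigl(\Lambda h_0+\sqrt{\Lambda JM}\bigr).
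\]
Divide by $\delta=CJ$, and use $r/\delta\to0$ and $h_0,M,J\le L$. This gives
$1\le o(1)+K(\Lambda L/J+\sqrt{\Lambda L/J})$, so $\Lambda\ge cJ/L$.

For a binary cut $\bs$ let $F=\{i\mid s_i\ne I\{t_i>0\}\}$. Then
$h_{\bs}^2=n\sum_{i\in F}|t_i|$, and
\[
\bv_{\bs}=C(\ba+\bm\phi_{\bs}),\qquad
\bm\phi_{\bs}\triangleq\sum_{i\in F\cap\cL}\bz_i-\sum_{i\in F\setminus\cL}\bz_i .
\]
Put $\bm\phi_j=\bm\phi_{\bs^j}$ and $\omega_j=\lambda_j/\Lambda$ for $j\ge1$, so
that the $\omega_j$ sum to one. Since $\pi\bv_0=\bm0$, \eqref{eq:bad} yields
\begin{equation}\label{eq:bad2}
\sum_{j\ge1}\omega_jh_j^2\le(K_4c_1L)^2,\qquad
\Bigl\|\pi\Bigl(\ba+\sum_{j\ge1}\omega_j\bm\phi_j\Bigr)\Bigr\|
\le\frac{4r}{C\Lambda}\le\frac{KL^2}{\sqrt N},
\end{equation}
where $K_4\ge1$ does not depend on $c_1$.

{\bf Step 3: a gap in the scales.}
Put $\kappa=2kK_1$ and $c_1=1/(2\kappa K_4)$. Define
\[
T_1=L/(2\kappa),\qquad T_{l+1}=e^{\kappa T_l}.
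\]
This sequence increases, and $T_1\ge h_0$ for large $n$. If
$T_l\le L_{k+1-l}/(2\kappa)$, then
$T_{l+1}\le\sqrt{L_{k-l}}\le L_{k-l}/(2\kappa)$ for large $n$. By induction,
$T_k\le(\log N)/(2\kappa)$.

Order the cuts so that $h_1\le\dots\le h_k$. By \eqref{eq:bad2}, $h_1\le T_1$.
Let $l\le k$ be the largest index with $h_l\le T_l$. For $j>l$ we then have
$h_j>T_{l+1}$, and \eqref{eq:vbound} gives $\|\bm\phi_j-\bm\phi_1\|\le Kh_j$.
Hence
\[
\sum_{j>l}\omega_j\|\bm\phi_j-\bm\phi_1\|
\le\frac K{T_{l+1}}\sum_{j>l}\omega_jh_j^2\le KL^2e^{-\kappa T_l}.
\]
In \eqref{eq:bad2}, move the weights of the cuts $j>l$ onto the first cut. It
follows that $\ba$ lies within distance
\[
\varepsilon_l\triangleq KL^2\bigl(N^{-1/2}+e^{-\kappa T_l}\bigr)
\]
of the affine subspace
\begin{equation}\label{eq:subspace}
\operatorname{aff}(-\bm\phi_1,\dots,-\bm\phi_l)+\RR\bw^*,\qquad
\bm\phi_1,\dots,\bm\phi_l\in
\Phi_l\triangleq\{\bm\phi_{\bs}\mid\bs\text{ binary},\ h_{\bs}\le T_l\}.
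\end{equation}
This subspace has dimension at most $l\le d-1$.

{\bf Step 4: a volume bound.}
Since $T_k^2<n/2$, the sets $F$ that define $\Phi_l$ contain no sample from $U$.
So $\Phi_l$ and $\bw^*$ are functions of $(\bZ_{\cE},\Pi_{\cE})$ alone. By
Lemma \ref{le:regular}(d), $|\Phi_l|\le e^{K_1T_l}$. There are thus at most
$e^{\kappa T_l/2}$ subspaces \eqref{eq:subspace} at level $l$.

Let $\cA$ be the set of triples $(\bZ,\ba',\Pi)$ for which these cardinality
bounds hold and, for some $l$, the point $\ba'$ is within $\varepsilon_l$ of a
subspace at level $l$. For every $\bZ$ and $\Pi$, the points $\ba'$ with
$\|\ba'\|\le R$ and $(\bZ,\ba',\Pi)\in\cA$ have volume at most
\[
KR^{d-1}\sum_{l=1}^ke^{\kappa T_l/2}\varepsilon_l
\le KR^{d-1}L^2\bigl(N^{-1/4}+e^{-L/4}\bigr).
\]
This tends to zero for every fixed $R$. By Lemma \ref{le:decouple}, w.h.p.\
$(\bZ_{\cE},\ba,\Pi_{\cE})\notin\cA$. Hence w.h.p.\ \eqref{eq:bad} has no
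solution, which completes the proof.
\end{IEEEproof}

\end{document}
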